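# Convex hulls of "on/off" constraints without monotonicity: counting the additional variables of smooth formulations

Claude

*Autonomous unpublished manuscript*

**Abstract** An "on/off" constraint is a convex inequality $f(x)\le 0$ imposed only when a binary variable $z$ equals 1, with $x\in\mathbb R^n$ confined to a box in each state. Its convex hull can always be written with $n$ additional variables. Hijazi, Bonami, Cornuéjols and Ouorou showed that none is needed when $f$ is monotone in each coordinate. We prove a hull theorem that contains theirs, does not require $f$ to be monotone, and lets different parts of the boundary share the same additional variables.

We then count the variables needed by a *smooth* formulation: a bounded system of finitely many convex constraints that satisfies Slater's condition and is of class $C^2$ near its solutions with $z>0$. Assume that the "on" box is full-dimensional, and that $f$ is $C^2$ around it and negative somewhere on it. At each zero of $f$ in this box, restrict the Hessian to the coordinates that have a zero partial derivative and are not fixed in the "off" state. Let $\kappa\le n-1$ be the largest rank so obtained. Every smooth formulation has at least $\kappa$ additional variables, whatever its number of constraints. If $f(x)=a\cdot x+\varphi(Bx)$ and $\varphi$ has a positive definite Hessian, then $\kappa$ variables and at most $2\cdot 8^n$ nonlinear constraints suffice. This gives the exact minimum for a class that includes all convex quadratic functions.

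**Keywords** mixed integer nonlinear programming, on/off constraints, disjunctive programming, extended formulations, perspective function.

## 1 Introduction

Algorithms for convex Mixed Integer NonLinear Programs depend on the quality of their continuous relaxations. A relaxation should be tight and have few variables. It should also be smooth, since solvers such as Ipopt [14] expect twice continuously differentiable functions. We study how far these requirements are compatible for one "on/off" constraint.

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be closed and convex, and let $X^0=[l^0,u^0]$ and $X^1=[l^1,u^1]$ be nonempty bounded boxes. Throughout, $C=\{w\in X^1: f(w)\le0\}$ is nonempty, and

$$\Gamma_0=X^0\times\{0\},\qquad \Gamma_1=C\times\{1\},\qquad H=\operatorname{conv}(\Gamma_0\cup\Gamma_1).$$

Disjunctive programming describes $H$ in a higher dimensional space [4]. When $X^0$ is a point, Günlük and Linderoth [7] describe it in the original space. Hijazi, Bonami, Cornuéjols and Ouorou [8] show that $n$ additional variables always suffice. Their main theorem removes all of them when $f$ is *order preserving*, that is, monotone in each coordinate. In these results, the constraints are as smooth as $f$ for $z>0$.

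Bonami, Lodi, Tramontani and Wiese [3] and Vielma [13] extended the theorem of [8] to other unions of monotone sets. Some non-monotone cases also have descriptions in the original space [2,13], but these may be defined piecewise and lose second derivatives. Conforti, Di Summa and Faenza [5] proved that $\Omega(n)$ additional variables are needed for certain pairs of polytopes if the number of inequalities is polynomial. To our knowledge, the number of variables needed to write a given nonlinear hull $H$ smoothly has not been determined.

In Section 2, we generalize the theorem of [8] to arbitrary closed convex functions and to formulations with shared additional variables. Section 3 contains our main result, for a full-dimensional $X^1$ and a $C^2$ function $f$ that is negative somewhere on $X^1$. Bounded $C^2$ convex formulations satisfying Slater's condition need at least $\kappa$ additional variables, where $\kappa$ is defined in (5). This bound is attained when $f(x)=a\cdot x+\varphi(Bx)$ with $\nabla^2\varphi\succ0$. In Section 4, we evaluate $\kappa$ for separable constraints and interpret it for delay constraints.

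We write $e^j$ for the unit vectors, $\mathbb R^I$ for the space of vectors that vanish outside $I\subseteq\{1,\dots,n\}$, and $c_I$ for the projection of $c$ on $\mathbb R^I$. The conjugate of a function $\Psi$ is $\Psi^*$. The coordinates that are not fixed in the "off" state form the set

$$D=\{i: l^0_i<u^0_i\}.$$

## 2 Convex hull of $\Gamma_0\cup\Gamma_1$

Consider first $X^0=X^1=[0,1]^2$ and $f(w)=w_1^2+w_2^2-1$. For $0<z\le1$, the set $H$ is given by $x\in[0,1]^2$ and

$$\frac{\max\{0,x_1-1+z\}^2+\max\{0,x_2-1+z\}^2}{z}\le z .$$

Each maximum destroys a second derivative, and the usual remedy is one new variable for each. However, the inequality says that $(x_1-1+z,\,x_2-1+z)$ is dominated by a point of the quarter circle of radius $z$. It therefore holds if and only if some $s\in[-z,z]$ satisfies

$$2(x_1-1+z)-s\le\sqrt{2z^2-s^2},\qquad 2(x_2-1+z)+s\le\sqrt{2z^2-s^2}.$$

These constraints are convex and smooth, and they use a single variable. We will see that this is possible because the two partial derivatives of $f$ never vanish at the same point of the circle. We will also see that the variable cannot be removed.

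In the general case, for $S\subseteq\{1,\dots,n\}$ and $c\in\mathbb R^n$, define the affine map $h_{S,c}=h_{S,c}(x,z)$ by

$$(h_{S,c})_i=\begin{cases} zl^1_i & i\in S,\ c_i\ge0,\\ zu^1_i & i\in S,\ c_i<0,\\ x_i-(1-z)u^0_i & i\notin S,\ c_i\ge0,\\ x_i-(1-z)l^0_i & i\notin S,\ c_i<0.\end{cases}$$

All our formulations include the linear constraints

$$zl^1+(1-z)l^0\le x\le zu^1+(1-z)u^0,\qquad 0<z\le1. \tag{1}$$

**Theorem 1 ([8, Theorem 2])** *Let $\sigma\in\{-1,1\}^n$, and let $f$ be nondecreasing along $\sigma_je^j$ for every $j$. Then $H$ is the closure of the set defined by (1) and $zf(h_{S,\sigma}/z)\le0$ for all $S$.*

Monotonicity is understood here on all of $\mathbb R^n$. In the example, $f$ is increasing on the box only, and the constraint for $S=\emptyset$ would cut off $(0,0,\frac12)\in H$.

The next lemma collects elementary facts about the box

$$Y(x,z)=\{y\in zX^1:\ x-y\in(1-z)X^0\}.$$

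Its first part is essentially [8, Lemma 1].

**Lemma 1** *We have $H=\operatorname{cl}(H\cap\{z>0\})$. Moreover, for $0<z\le1$:*

1. *$(x,z)\in H$ if and only if $Y(x,z)$ meets $zC$, and $Y(x,z)\neq\emptyset$ if and only if (1) holds.*
2. *Let $y\in Y(x,z)$ and $S\subseteq D$. Then $(y-h_{S,c})_i$ is nonnegative if $c_i\ge0$, nonpositive if $c_i<0$, and zero if $i\notin D$. In particular, $c\cdot h_{S,c}\le c\cdot y$.*
3. *If $Y(x,z)\ne\emptyset$, then for every $c$ there is $S\subseteq D$ with $h_{S,c}\in Y(x,z)$.*
4. *The map $c\mapsto c\cdot h_{S,c}$ is linear on each closed orthant.*

*Proof* The set $H$ is compact and convex, and its section at level $z$ is $zC+(1-z)X^0$. The $i$-th side of $Y(x,z)$ is the interval

$$\big[\max\{zl_i^1,\ x_i-(1-z)u^0_i\},\ \min\{zu^1_i,\ x_i-(1-z)l^0_i\}\big].$$

For $i\notin D$, it contains no point other than $x_i-(1-z)l^0_i$. All statements follow from these two descriptions. For part 3, put $i\in D$ in $S$ when the relevant endpoint comes from $X^1$. ∎

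We now replace $f$ by several minorants, each monotone in its own skewed system of directions. Fix a $p\times n$ matrix $M$, where $p=0$ is allowed. The additional variables will stand for $s=My$.

**Definition 1** A *piece* consists of:

- a sign vector $\sigma\in\{-1,0,1\}^n$ vanishing outside $D$, with associated set $I=\{i\in D:\sigma_i=0\}$;
- a closed proper convex function $F$ on $\mathbb R^n$ with $F\le f$ on $X^1$;
- an $n\times p$ matrix $N$ with range in $\mathbb R^I$, and a finite nonempty set $\Pi\subset\mathbb R^I$.

For all $\pi\in\Pi$ and $j\in D$, the function $F^\pi(v)=F(v)-\pi\cdot v$ must be nondecreasing along $t^j=e^j-NMe^j$ if $\sigma_j\ge0$, and nonincreasing along $t^j$ if $\sigma_j\le0$.

The piece *carries* an affine function $\ell(v)=c\cdot v-\gamma$ if $\ell\le F$, if $\sigma_jc_j\ge0$ for all $j$, and if $c_I$ is a convex combination of elements of $\Pi$ lying in one closed orthant.

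A finite family of pieces is *complete* if, for every nonempty closed box $W\subseteq X^1\setminus C$, some piece carries an affine function that is positive on $W$.

**Theorem 2** *Given a complete family of pieces, let*

$$\Gamma'=\left\{\begin{array}{l}(x,z,s)\in\mathbb R^{n+1+p}:\ (1)\text{ holds},\quad \|s\|_\infty\le\max_{w\in X^1}\|Mw\|_\infty,\\[4pt] zF^\pi\!\left(\dfrac{h_{S,\sigma}+N(s-Mh_{S,\sigma})}{z}\right)+\pi\cdot h_{S,\pi}\le0\\[10pt] \text{for all pieces }(\sigma,F,N,\Pi),\ \pi\in\Pi,\ S\subseteq D\end{array}\right\}.$$

*Then the constraints of $\Gamma'$ are convex, and $\operatorname{proj}_{(x,z)}(\Gamma')=H\cap\{z>0\}$.*

*Proof* Each nonlinear constraint is a perspective function composed with an affine map, plus an affine term. It is therefore convex. Write $\hat y=h_{S,\sigma}+N(s-Mh_{S,\sigma})$.

1. Let $(x,z)\in H$ with $z>0$. Choose $y\in Y(x,z)\cap zC$ and put $s=My$. The linear constraints hold, and
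$$\hat y=y-\sum_{j\in D}(y-h_{S,\sigma})_j\,t^j .$$
Lemma 1(2) and Definition 1 give $F^\pi(\hat y/z)\le F^\pi(y/z)$. Hence
$$zF^\pi(\hat y/z)+\pi\cdot h_{S,\pi}\le zF(y/z)-\pi\cdot(y-h_{S,\pi})\le zf(y/z)\le0. \tag{2}$$

2. Let $(x,z,s)\in\Gamma'$ and suppose that $(x,z)\notin H$. Then $W=Y(x,z)/z$ is a nonempty box in $X^1\setminus C$. Some piece carries a function $\ell(v)=c\cdot v-\gamma$ that is positive on $W$. Choose $S\subseteq D$ with $h_{S,c}\in Y(x,z)$.

   Average the constraints for this piece and this $S$, using the weights that express $c_I$. By Lemma 1(4) and $\ell\le F$,
$$0\ge zF(\hat y/z)-c_I\cdot\hat y+c_I\cdot h_{S,c}\ge (c-c_I)\cdot\hat y+c_I\cdot h_{S,c}-z\gamma. \tag{3}$$
For $j\notin I$, we have $\hat y_j=(h_{S,\sigma})_j$. Also $j\notin D$, or $c_j=0$, or $c_j$ has the sign $\sigma_j$. In each case $c_j\hat y_j=c_j(h_{S,c})_j$. The right-hand side of (3) thus equals $z\,\ell(h_{S,c}/z)>0$, a contradiction. ∎

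Completeness can be checked with the following standard separation facts.

**Lemma 2** *Let $W\subseteq X^1\setminus C$ be a nonempty closed box.*

1. *Some affine minorant of $f$ is positive on $W$.*
2. *Suppose that $f$ is differentiable near $X^1$ and $f(w^\circ)<0$ for some $w^\circ\in X^1$. Then there is $w\in X^1$ with $f(w)=0$ and $\nabla f(w)\cdot(v-w)>0$ for all $v\in W$.*

*Proof* 1. The function $f$ is the supremum of its affine minorants. By compactness, the maximum of finitely many of them is positive on $W$. By the minimax theorem, so is one of their convex combinations.

2. The minimum of $f$ on $W_\tau=(1-\tau)W+\tau w^\circ\subseteq X^1$ is continuous in $\tau$, positive at 0 and negative at 1. Choose $\tau\in(0,1)$ at which it is zero, and let $w$ be a minimizer. For $v\in W$, optimality gives

$$(1-\tau)\nabla f(w)\cdot(v-w)\ge-\tau\nabla f(w)\cdot(w^\circ-w)\ge-\tau f(w^\circ)>0.\qquad∎$$

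**Corollary 1** *For $\sigma\in\{-1,1\}^D$, let $f_\sigma$ be the supremum of the affine minorants of $f$ whose slope $c$ satisfies $\sigma_jc_j\ge0$ for all $j\in D$. Omit $\sigma$ if there is no such minorant. Then $H$ is the closure of the set defined by (1) and*

$$zf_\sigma(h_{S,\sigma}/z)\le0\qquad\text{for all }\sigma\text{ and all }S\subseteq D. \tag{4}$$

*If $f$ is order preserving with signs $\sigma$, then $f_\sigma=f$ and this $\sigma$ alone suffices, which gives Theorem 1.*

*Proof* Take $p=0$ and $\Pi=\{0\}$. Every affine minorant of $f$ is carried by one of the pieces $f_\sigma$, so Lemma 2(1) gives completeness. If $f$ is nondecreasing along $\sigma_je^j$, then every affine minorant has $\sigma_jc_j\ge0$. ∎

Corollary 1 is close to the decomposition by orthants in [13, Proposition 5 and Example 3]. Its drawback is that $f_\sigma$ need not be twice differentiable, even for quadratic $f$. The case $p>0$ of Theorem 2 removes this drawback.

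## 3 Smooth formulations of the convex hull

**Definition 2** A *$C^r$ formulation with $p$ additional variables* is a finite family of closed convex functions $g_j:\mathbb R^{n+1+p}\to\mathbb R\cup\{+\infty\}$ such that the set

$$L=\{(x,z,s):0<z\le1,\ g_j(x,z,s)\le0\ \ \forall j\}$$

has the following properties:

- (F1) $L$ is bounded and projects onto $H\cap\{z>0\}$.
- (F2) Every $g_j$ is finite and of class $C^r$ near every point of $L$.
- (F3) At some point of $L$, all non-affine $g_j$ are negative.

Linear equations are allowed, as pairs of inequalities. As in [8], the variables are bounded and the level $z=0$ is recovered by closure. Without Slater's condition (F3) the question would be trivial, since every closed convex set is the zero set of a nonnegative $C^\infty$ convex function [1].

In the rest of the paper, we assume:

**(R)** $l^1_i<u^1_i$ for all $i$, $f$ is $C^2$ on a neighborhood of $X^1$, and $f$ is negative somewhere on $X^1$.

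Let $\Sigma=\{w\in X^1:f(w)=0\}$ and $I(w)=\{i\in D:\partial_if(w)=0\}$. Define

$$\kappa=\max_{w\in\Sigma}\ \operatorname{rank}\big(\partial_i\partial_jf(w)\big)_{i,j\in I(w)} . \tag{5}$$

By (R), the gradient does not vanish on $\Sigma$, so $\kappa\le n-1$. If $\Sigma=\emptyset$, we set $\kappa=0$. In that case $C=X^1$ and (1) is already a formulation, so the proofs assume $\Sigma\ne\emptyset$.

Our upper bound uses one more hypothesis, where $2\le r\le\infty$:

**(A$_r$)** Near $X^1$, $f(w)=a\cdot w+\varphi(Bw)$, where $B$ is an $m\times n$ matrix and $\varphi$ is $C^r$ with positive definite Hessian on a neighborhood of $BX^1$ in $\mathbb R^m$.

**Example 1** The following functions satisfy (A$_\infty$), as do their sums.

1. All convex quadratic functions, singular or not.
2. The functions $\sum_k e^{b^k\cdot w+\beta_k}$ and their logarithms.
3. The delay functions $\sum_k 1/(\beta_k-b^k\cdot w)$, if the denominators are positive on $X^1$.

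Under (A$_r$), put $c(\eta)=a+B^T\eta$ and $\eta(w)=\nabla\varphi(Bw)$, so that $\nabla f(w)=c(\eta(w))$. The next lemma restricts the gradients of $f$ while keeping its smoothness.

**Lemma 3** *Assume (A$_r$). Let $Z=\{\eta\in\mathbb R^m:q_k(\eta)\le0\ \forall k\}$ be nonempty, where the finitely many $q_k$ are affine.*

1. *There is a $C^1$ convex function $F:\mathbb R^n\to\mathbb R$ with gradients in $c(Z)$, such that $F\le f$ on $X^1$ and*
$$F(v)\ge f(w)+\nabla f(w)\cdot(v-w)\quad\text{for all }v\in\mathbb R^n\text{ and all }w\in X^1\text{ with }\eta(w)\in Z.$$
2. *If $Z$ is bounded and $\delta>0$, the same holds with $F$ of class $C^r$ and gradients in $c(Z^\delta)$, where $Z^\delta=\{\eta:q_k(\eta)<\delta\ \forall k\}$.*

*Proof* We first extend $\varphi$ to $\mathbb R^m$ by a known cutoff argument (see [6,15]). Fix a $C^\infty$ convex function $\zeta$ on $\mathbb R$ that vanishes on $(-\infty,0]$ and has $\zeta'>0$ on $(0,\infty)$. By compactness, there are finitely many closed balls, with centers $o^k$ and radii $\rho_k$, that contain $BX^1$ in their interiors and whose intersection $E$ lies in the open neighborhood given by (A$_r$).

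The function $\omega(t)=\sum_k\zeta(\|t-o^k\|^2-\rho_k^2)$ is convex and vanishes on $E$. It has a positive definite Hessian outside $E$ and grows at least quadratically. Let $\chi$ be a $C^\infty$ cutoff, equal to 1 near $E$ and compactly supported in the neighborhood. For a large constant $\lambda$, the function $\tilde\varphi=\chi\varphi+\lambda\omega$ has a positive definite Hessian everywhere. It equals $\varphi$ near $BX^1$.

We use the following consequence of the inverse function theorem. Let $\Psi$ be $C^r$ with positive definite Hessian on an open convex set, and $+\infty$ elsewhere. Suppose that $\Psi(\eta)-t\cdot\eta$ attains its minimum for every $t$. Then $\nabla\Psi^*=(\nabla\Psi)^{-1}$, so $\Psi^*$ is $C^r$ on $\mathbb R^m$ with positive definite Hessian. In particular, $\psi=\tilde\varphi^*$ has these properties. It is also superlinear, because $\tilde\varphi$ is finite.

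For part 1, let $\Psi=\psi$ on $Z$ and $\Psi=+\infty$ elsewhere. The supremum defining $\Psi^*(t)$ is attained at a unique point, which lies in $Z$. Hence $\Psi^*$ is $C^1$, with that point as gradient [11, Theorems 23.5, 25.1 and 25.5].

For part 2, let

$$\Psi=\psi+\sum_k\zeta\Big(\frac{q_k}{\delta-q_k}\Big)$$

on the bounded open set $Z^\delta$, and $\Psi=+\infty$ elsewhere. The added terms are convex and $\Psi$ tends to $+\infty$ at the boundary. Hence $\Psi^*$ is $C^r$, with gradients in $Z^\delta$.

In both cases, put $F(v)=a\cdot v+\Psi^*(Bv)$. From $\Psi\ge\psi$ we get $\Psi^*\le\tilde\varphi$, so $F\le f$ on $X^1$. If $\eta=\eta(w)\in Z$, then $\Psi(\eta)=\psi(\eta)=\eta\cdot Bw-\varphi(Bw)$. The bound $\Psi^*(Bv)\ge\eta\cdot Bv-\Psi(\eta)$ then gives the displayed inequality. ∎

**Theorem 3** *Assume (R) and (A$_r$). Then $H$ has:*

1. *a $C^r$ formulation with $\kappa$ additional variables and at most $2\cdot8^n$ nonlinear constraints;*
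2. *a $C^1$ formulation with no additional variable and at most $4^n$ nonlinear constraints.*

*Proof* For $w\in\Sigma$, let $\ell_w(v)=\nabla f(w)\cdot(v-w)$. It suffices to find pieces that carry every $\ell_w$ and whose functions $F$ are finite and of the required class. Indeed, Lemma 2(2) and Theorem 2 then give (F1). Property (F2) holds for the closed perspective functions. By (2), property (F3) holds at $(w^\circ,1,Mw^\circ)$ whenever $w^\circ\in X^1$ and $f(w^\circ)<0$.

For part 2, take $p=0$ and $\Pi=\{0\}$. Apply Lemma 3(1) to each nonempty set $\{\eta:\sigma_jc_j(\eta)\ge0\ \forall j\in D\}$ with $\sigma\in\{-1,1\}^D$. These sets cover $\mathbb R^m$, so the resulting pieces carry every $\ell_w$.

We prove part 1 in five steps.

*1. The shared variables.* Let $\mathcal I$ be the family of all subsets of the sets $I(w)$, $w\in\Sigma$. Since $\nabla^2f=B^T\nabla^2\varphi\,B$, we have $\dim B\mathbb R^I\le\kappa$ for $I\in\mathcal I$. A generic $\kappa\times m$ matrix $G$ is injective on each of these finitely many subspaces. Put $M=GB$. Then

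$$\mathbb R^I\cap\ker M=\mathbb R^I\cap\ker B\qquad(I\in\mathcal I).$$

Choose a linear map $N_I:\mathbb R^\kappa\to\mathbb R^I$ with $MN_IMt=Mt$ for all $t\in\mathbb R^I$. Let $U_I$ be the orthogonal complement of $\mathbb R^I\cap\ker B$ in $\mathbb R^I$. We claim that

$$e^i-N_IMe^i\in\mathbb R^I\cap\ker B\quad(i\in I),\qquad c(\eta)_I\in U_I\quad(\eta\in\mathbb R^m). \tag{6}$$

The first statement follows from the choice of $N_I$. For the second, take $w\in\Sigma$ with $I\subseteq I(w)$. For $t\in\mathbb R^I\cap\ker B$, we have $c(\eta)\cdot t=a\cdot t=\nabla f(w)\cdot t=0$.

*2. Separation of scales.* Let $\Lambda\ge1$ bound the absolute values of the entries of all matrices $N_IM$. If $I\subseteq D$ is not in $\mathcal I$, then $\max_{i\in I}|\partial_if|$ has a positive minimum on the compact set $\Sigma$. Take $\alpha>0$ smaller than all these minima, and put

$$\alpha_k=\alpha\,(1+3n\Lambda)^{k-n},\qquad k=0,\dots,n+1 .$$

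Let $R=\max_{w\in\Sigma}\|\eta(w)\|_\infty$. For a sign vector $\sigma$ with associated set $I\in\mathcal I$ and $k=|I|$, define

$$Z_\sigma=\{\eta:\ \|\eta\|_\infty\le R,\quad |c_i(\eta)|\le\alpha_k\ (i\in I),\quad \sigma_jc_j(\eta)\ge\alpha_{k+1}\ (j\in D\setminus I)\}.$$

These polytopes cover $\eta(\Sigma)$. Indeed, given $w\in\Sigma$, let $k\in\{0,\dots,n\}$ be the largest integer such that at least $k$ of the numbers $|\partial_if(w)|$, $i\in D$, are at most $\alpha_k$. By maximality, exactly $k$ of them are at most $\alpha_k$, and the others exceed $\alpha_{k+1}$. The $k$ small ones are indexed by a member of $\mathcal I$, since $\alpha_k\le\alpha$. The signs of the others define $\sigma$.

*3. The pieces.* For each nonempty $Z_\sigma$, take $F$ from Lemma 3(2) with $\delta=\alpha_k$, and put $N=N_I$. Let $\Pi$ consist of the vertices of the polytopes

$$\{\pi\in U_I\cap O:\ \|\pi\|_1\le n\alpha_k\},$$

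where $O$ ranges over the closed orthants.

Let $c$ be a gradient of $F$ and let $\pi\in\Pi$. For $i\in I$, (6) gives $(c-\pi)\cdot t^i=0$. For $j\in D\setminus I$,

$$\sigma_j(c-\pi)\cdot t^j\ \ge\ \sigma_jc_j-\Lambda\big(\|c_I\|_1+\|\pi\|_1\big)\ \ge\ \alpha_{k+1}-\alpha_k-3n\Lambda\alpha_k=0 .$$

Thus $(\sigma,F,N,\Pi)$ is a piece.

*4. Completeness.* Let $w\in\Sigma$ with $\eta(w)\in Z_\sigma$, and put $c=\nabla f(w)$. Lemma 3 gives $\ell_w\le F$, and $\sigma_jc_j\ge0$ for all $j$. Moreover, $c_I\in U_I$ and $\|c_I\|_1\le n\alpha_k$, so $c_I$ lies in one of the polytopes of step 3. Hence the piece carries $\ell_w$.

*5. The count.* A nonzero $\pi\in\Pi$ has $\|\pi\|_1=n\alpha_k$ and spans an extreme ray of some cone $U_I\cap O$. If $\pi'\in U_I$ has its support within that of $\pi$, then $\pi\pm\varepsilon\pi'\in U_I\cap O$ for small $\varepsilon$, so $\pi'$ is a multiple of $\pi$. Thus $\pi$ is an elementary vector in the sense of [10], determined up to sign by its support, and $|\Pi|\le2^{|I|+1}$. The number of triples $(\sigma,\pi,S)$ is at most

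$$\sum_{I\subseteq D}2^{n-|I|}\cdot2^{|I|+1}\cdot2^n\le2\cdot8^n.\qquad∎$$

The matching lower bound does not use (A$_r$), and it places no limit on the number of constraints. The idea is that a section of $H$ has a flat face in the directions $\mathbb R^{I(w)}$, next to a part that is curved in $\kappa$ of these directions. The proof shows that each additional variable accounts for at most one such jump in curvature.

**Theorem 4** *Assume (R). Every $C^2$ formulation of $H$ has at least $\kappa$ additional variables.*

*Proof* Assume $\kappa\ge1$, and take a $C^2$ formulation with $p$ additional variables.

*1. Reduction to a section.* The point in (F3) can be moved to the level $z=\frac12$ by a convex combination with a feasible point on the other side of that level. Fix $z=\frac12$ and rescale $x$ by 2. We obtain a system $g_j(\xi)\le0$ in $\xi=(x,s)$ whose solution set, again called $L$, is compact and projects onto

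$$K=C+X^0 .$$

By (R), $K$ has nonempty interior. The affine hull of $L$ can therefore be parametrized affinely by $x$ and at most $p$ further coordinates. We may thus assume that $L$ has nonempty interior. After deleting the affine constraints that are now identically zero, each $g_j$ is negative somewhere on $L$. By averaging, all are negative at one point $\xi^\circ$. We write $v_x$ for the $x$-part of a vector $v$.

*2. The flat face.* Let $\bar w\in\Sigma$ attain (5). Put $I=I(\bar w)$, $\nu=\nabla f(\bar w)\neq0$ and $A=\nabla^2f(\bar w)$. Let $\Phi$ be the face of $L$ on which $\nu\cdot x$ is maximal, and let $V=\operatorname{span}(\Phi-\Phi)$. Then $\nu\cdot v_x=0$ for $v\in V$.

The face $X^0_\nu$ of $X^0$ that maximizes $\nu$ has direction space $\mathbb R^I$. Since $\bar w$ maximizes $\nu$ on $C$, the projection of $\Phi$ contains $\bar w+X^0_\nu$. We can therefore fix:

- a linear map $\iota:\mathbb R^I\to V$ with $(\iota t)_x=t$;
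- for each vertex $b$ of $X^0_\nu$, a point $\xi^b\in\Phi$ with $x$-part $\bar w+b$.

Let $J$ index the constraints that vanish on all of $\Phi$. Choose $\xi^1\in\Phi$ with $g_j(\xi^1)<0$ for all $j\notin J$. For $j\in J$, the first and second derivatives of $g_j$ along $V$ vanish on the relative interior of $\Phi$, and by continuity on all of $\Phi$. Hence

$$g_j(\xi+\tau v)=o(\tau^2)\quad\text{as }\tau\to0\qquad(j\in J,\ \xi\in\Phi,\ v\in V). \tag{7}$$

The set

$$\Omega=\{d\in\mathbb R^I:\ l^1_i<\bar w_i+d_i<u^1_i\ (i\in I),\ \ d\cdot Ad>0\}$$

is nonempty and open in $\mathbb R^I$. We will prove the following.

**Claim.** *For each $d\in\Omega$, there is a vertex $b$ of $X^0_\nu$ such that the linear form $t\mapsto t\cdot Ad$ on $\mathbb R^I$ is a linear combination of at most $p$ of the forms $t\mapsto\nabla g_j(\xi^b)\cdot\iota t$.*

The claim says that $d\mapsto(Ad)_I$ maps $\Omega$ into a finite union of subspaces of dimension at most $p$. Finitely many proper subspaces cannot cover $\Omega$. Hence one of these subspaces contains the image of all of $\mathbb R^I$, which gives $\kappa\le p$.

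*3. Nearby boundary points.* Fix $d\in\Omega$. Let $\varepsilon\downarrow0$ along a sequence, passing to subsequences as needed. Since $\nu\cdot d=0$, the value $f(\bar w+\varepsilon d)$ is positive and $O(\varepsilon^2)$.

Choose $w^\circ\in\operatorname{int}X^1$ with $f(w^\circ)<0$. Let $w_\varepsilon=(1-\tau)(\bar w+\varepsilon d)+\tau w^\circ$, where $\tau\in(0,1)$ is such that $f(w_\varepsilon)=0$. Convexity gives $\tau\le f(\bar w+\varepsilon d)/|f(w^\circ)|$. Thus $w_\varepsilon\in\operatorname{int}X^1$, and with $\nu_\varepsilon=\nabla f(w_\varepsilon)$,

$$w_\varepsilon=\bar w+\varepsilon d+O(\varepsilon^2),\qquad \nu_\varepsilon=\nu+\varepsilon Ad+o(\varepsilon),\qquad \nu_\varepsilon\cdot(w_\varepsilon-\bar w)=O(\varepsilon^2). \tag{8}$$

We may assume that one vertex $b$ of $X^0$ maximizes every $\nu_\varepsilon$. Passing to the limit shows that $b$ is a vertex of $X^0_\nu$. The normal cone of $K$ at $w_\varepsilon+b$ contains $\nu_\varepsilon$ and is contained in the normal cone of $C$ at $w_\varepsilon$. It is therefore the ray $\mathbb R_+\nu_\varepsilon$.

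Choose $\xi_\varepsilon\in L$ with $x$-part $w_\varepsilon+b$. By compactness, we may assume that $\xi_\varepsilon\to\bar\xi$. Then $\bar\xi_x=\bar w+b$, so $\bar\xi\in\Phi$.

*4. Multipliers.* Consider the vectors $\lambda\ge0$, supported on the constraints active at $\xi_\varepsilon$, that satisfy

$$\sum_j\lambda_j\nabla_sg_j(\xi_\varepsilon)=0,\qquad\sum_j\lambda_j=1 .$$

The KKT conditions for maximizing $\nu_\varepsilon\cdot x$ on $L$ show that this polytope is nonempty. Take one of its vertices, which has at most $p+1$ nonzero entries.

For this vertex, $\sum_j\lambda_j\nabla g_j(\xi_\varepsilon)$ is normal to $L$ at $\xi_\varepsilon$ and has zero $s$-part. It is nonzero, because its product with $\xi^\circ-\xi_\varepsilon$ is negative. Its $x$-part is thus a positive multiple of $\nu_\varepsilon$. After rescaling, and along a subsequence with constant support $Q$,

$$(\nu_\varepsilon,0)=\sum_{j\in Q}\lambda^\varepsilon_j\nabla g_j(\xi_\varepsilon),\qquad |Q|\le p+1,\qquad g_j(\xi_\varepsilon)=g_j(\bar\xi)=0\quad(j\in Q). \tag{9}$$

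The multipliers are bounded, since convexity gives $\sum_{j\in Q}\lambda_j^\varepsilon|g_j(\xi^\circ)|\le\nu_\varepsilon\cdot(\xi_\varepsilon-\xi^\circ)_x$.

*5. The constraints in $J$ are negligible along $V$.* For $j\in Q$, put $\Delta_j=\nabla g_j(\xi_\varepsilon)\cdot(\xi_\varepsilon-\bar\xi)$, which is nonnegative by convexity. By (8) and (9), there is a constant $\beta$ such that

$$\sum_{j\in Q}\lambda^\varepsilon_j\Delta_j=\nu_\varepsilon\cdot(w_\varepsilon-\bar w)\le\beta\varepsilon^2 .$$

Fix $j\in Q\cap J$, $v\in V$ and $\theta>0$. The gradient inequality at $\xi_\varepsilon$ and (7) give

$$\theta\varepsilon\,\lambda_j^\varepsilon\nabla g_j(\xi_\varepsilon)\cdot v\le\lambda^\varepsilon_jg_j(\bar\xi+\theta\varepsilon v)+\lambda_j^\varepsilon\Delta_j\le o(\varepsilon^2)+\beta\varepsilon^2 .$$

Divide by $\theta\varepsilon^2$, let $\varepsilon\to0$, and then let $\theta\to\infty$. Applied to $v$ and $-v$, this shows that $\lambda_j^\varepsilon\nabla g_j(\xi_\varepsilon)\cdot v=o(\varepsilon)$. Multiplying (9) by $v$ now yields

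$$\sum_{j\in Q\setminus J}\lambda^\varepsilon_j\nabla g_j(\xi_\varepsilon)\cdot v=\varepsilon\,v_x\cdot Ad+o(\varepsilon)\qquad(v\in V). \tag{10}$$

*6. Proof of the claim.* Take $v=\xi^1-\bar\xi$. For $j\in Q\setminus J$, we have $\nabla g_j(\bar\xi)\cdot v\le g_j(\xi^1)<0$. Hence (10) forces $\lambda_j^\varepsilon=O(\varepsilon)$ for all such $j$. Since $\nu\ne0$, the multipliers in (9) cannot all tend to zero. Therefore $Q$ meets $J$, and $|Q\setminus J|\le p$.

Along a subsequence, $\lambda_j^\varepsilon/\varepsilon\to\mu_j\ge0$ for $j\in Q\setminus J$, and

$$\sum_{j\in Q\setminus J}\mu_j\nabla g_j(\bar\xi)\cdot v=v_x\cdot Ad\qquad(v\in V). \tag{11}$$

It remains to replace $\bar\xi$, which may depend on $d$, by $\xi^b$. Take $v=\xi^b-\bar\xi$, for which $v_x=0$. For $j\in Q$, we have $\nabla g_j(\bar\xi)\cdot v\le g_j(\xi^b)\le0$. By (11), both inequalities are tight whenever $\mu_j>0$. For these $j$, the tangent of $g_j$ at $\bar\xi$ also touches $g_j$ at $\xi^b$, so $\nabla g_j(\bar\xi)=\nabla g_j(\xi^b)$. Putting $v=\iota t$ in (11) proves the claim. ∎

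**Corollary 2** *Assume (R) and (A$_r$). Then:*

1. *The least number of additional variables in a $C^k$ formulation of $H$ is $0$ for $k=1$, and is $\kappa$ for every $k$ with $2\le k\le r$.*
2. *$H$ has a $C^2$ formulation in the original space if and only if, for each $i\in D$, either $f$ does not depend on $w_i$ on $X^1$, or $\partial_if$ has no zero on $\Sigma$.*

*Proof* Part 1 combines Theorems 3 and 4. For part 2, $\kappa=0$ means that $Be^i=0$ whenever $w\in\Sigma$ and $i\in I(w)$. In that case $\partial_if$ is the constant $a_i$, which must be zero. Conversely, if $f$ does not depend on $w_i$, then the $i$-th row of its Hessian vanishes. ∎

**Connections to earlier works: theory** Under (R) and (A$_2$), the results of [7] and [8] are two instances of $\kappa=0$. In [7], the set $D$ is empty. In Theorem 1, each $\partial_if$ has a constant sign, so its gradient vanishes wherever it does. Corollary 2(2) replaces these sufficient conditions by a necessary and sufficient one. Corollary 2(1) lowers the $n$ variables of [8, Lemma 1] to the exact minimum, which is always less than $n$.

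Vielma [13] gives general geometric conditions for formulations without additional variables, together with an example whose hull is not basic semialgebraic. That obstruction concerns polynomial descriptions in the original space. Theorem 4 covers all $C^2$ convex constraints and says how many variables must be added. The bound of [5] is a worst-case bound obtained by counting facets, and it disappears when arbitrarily many inequalities are allowed. Theorem 4 holds for each instance satisfying (R) and for any finite number of constraints. The $P$-split formulations of [9] also save variables, but in general they only relax the hull.

## 4 Application: separable and delay constraints

For separable functions, the minimum can be computed by sorting.

**Corollary 3** *Assume (R). Let $f(w)=\sum_if_i(w_i)$, where each $f_i$ is affine or has $f_i''>0$ near $[l^1_i,u^1_i]$, and suppose that $\bar f=\max_{X^1}f\ge0$. Let $D'$ be the set of $i\in D$ such that $f_i$ is not affine and $f_i'$ has a zero in $[l^1_i,u^1_i]$. Let $\delta_i=\max f_i-\min f_i$ on this interval. Then the least number of additional variables in a $C^2$ formulation of $H$ is*

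$$\max\Big\{|I|:\ I\subseteq D',\ \sum_{i\in I}\delta_i\le\bar f\Big\}.$$

*Proof* Hypothesis (A$_2$) holds, and the rank in (5) is $|I(w)\cap D'|$. For $I\subseteq D'$, the condition $I\subseteq I(w)$ fixes each $w_i$, $i\in I$, at the minimizer of $f_i$. On the resulting sub-box, $f$ takes exactly the values between $\min_{X^1}f<0$ and $\bar f-\sum_{i\in I}\delta_i$. The sub-box therefore meets $\Sigma$ if and only if the latter number is nonnegative. Corollary 2 concludes the proof. ∎

**Example 2** Let $X^0=X^1=[-1,1]^n$ and $f(w)=\|w\|_2^2-\rho$, with $0<\rho<n$. Exactly

$$n-\lceil\rho\rceil$$

additional variables are needed, in every class from $C^2$ to $C^\infty$. All values from $0$ to $n-1$ therefore occur. For $\rho>n-1$, no additional variable is needed, although $f$ is monotone in no coordinate. For $\rho\le1$, no finite number of constraints can reduce the count below $n-1$.

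The routing model of [8] imposes a delay bound on a path only when that path is used. Suppose that the decision variables $w_k$ are the amounts of each commodity moved from one route to another. The constraint becomes

$$f(w)=\sum_{e}\frac1{\beta_e-(Bw)_e}-\alpha\le0 ,$$

where $e$ runs over the arcs of the path and $\beta_e$ is the residual capacity. A column of $B$ may have entries of both signs, so $f$ need not be order preserving. If (R) holds and no arc is saturated on $X^1$, Corollary 2 applies with $r=\infty$. The required number of variables is the largest rank of a set of columns of $B$, indexed in $D$, whose marginal delays vanish together at a point of $X^1$ where the delay bound is tight.

## 5 Conclusion

We have extended the hull description of [8] beyond order preserving functions and identified what smoothness costs in variables. Under (R), every $C^2$ formulation in the sense of Definition 2 has at least $\kappa$ additional variables. Under (A$_r$), this number is attained, because different parts of the boundary can share the same variables.

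Two limitations remain. We do not know whether the lower bound is attained for every $C^2$ convex function satisfying (R). Also, as in Theorem 1, our formulations have exponentially many constraints, and their functions are defined through conjugates rather than in closed form. We make no claim about computing times. Generating these constraints on demand within a branch-and-cut method such as [12] is a natural next step.

## References

1. D. Azagra and J. Ferrera. Every closed convex set is the set of minimizers of some $C^\infty$-smooth convex function. *Proceedings of the AMS*, 130:3687–3692, 2002.
2. K. Bestuzheva, H. Hijazi, and C. Coffrin. Convex relaxations for quadratic on/off constraints and applications to optimal transmission switching. *INFORMS Journal on Computing*, 32:682–696, 2020.
3. P. Bonami, A. Lodi, A. Tramontani, and S. Wiese. On mathematical programming with indicator constraints. *Mathematical Programming*, 151:191–223, 2015.
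4. S. Ceria and J. Soares. Convex programming for disjunctive convex optimization. *Mathematical Programming*, 86:595–614, 1999.
5. M. Conforti, M. Di Summa, and Y. Faenza. Balas formulation for the union of polytopes is optimal. *Mathematical Programming*, 180:311–326, 2020.
6. M. Ghomi. The problem of optimal smoothing for convex functions. *Proceedings of the AMS*, 130:2255–2259, 2002.
7. O. Günlük and J. Linderoth. Perspective relaxation of mixed integer nonlinear programs with indicator variables. *Lecture Notes in Computer Science*, 5035:1–16, 2008.
8. H. Hijazi, P. Bonami, G. Cornuéjols, and A. Ouorou. Mixed Integer NonLinear Programs featuring "On/Off" constraints: convex analysis and applications. Preprint, Optimization Online, October 2009.
9. J. Kronqvist, R. Misener, and C. Tsay. P-split formulations: a class of intermediate formulations between big-M and convex hull for disjunctive constraints. arXiv:2202.05198.
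10. R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and its Applications*, pages 104–127. University of North Carolina Press, 1969.
11. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
12. R. Stubbs and S. Mehrotra. A branch-and-cut method for 0-1 mixed convex programming. *Mathematical Programming*, 86:515–532, 1999.
13. J. P. Vielma. Small and strong formulations for unions of convex sets from the Cayley embedding. *Mathematical Programming*, 177:21–53, 2019. Numbering as in arXiv:1704.03954.
14. A. Wächter and L. T. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Mathematical Programming*, 106:25–57, 2006.
15. M. Yan. Extension of convex function. *Journal of Convex Analysis*, 21:965–987, 2014.
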